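# Eliciting Fairness Metrics of Unknown Shape with Nearly Linearly Many Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group-fair performance metric charges a penalty for each pair of protected groups. Existing elicitation methods fix the shape of these penalties and estimate every coefficient, which takes order $m^2$ comparisons for $m$ groups. We show that neither the parametric form nor the quadratic cost is needed to learn the metric within a factor $1\pm\epsilon$, up to an arbitrarily small additive error. Suppose that every pair of groups has its own unknown convex penalty on each of $k$ rates, growing no faster than a $p$-th power. Then $\tilde O(mk/\epsilon^{\max\{2,p\}})$ comparisons between feasible classifiers suffice, uniformly over all classifiers. For general quadratic penalties, $\tilde O(mk^2/\epsilon^2)$ suffice. Both procedures run in polynomial time. Both bounds are optimal up to logarithmic factors until they become quadratic in $m$. For fixed $k$, the nearly linear dependence on $m$ extends to unknown convex functions of all $k$ absolute rate gaps jointly.

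## 1 Introduction

*How many questions does it take to learn what an expert means by a fair classifier?* An expert may care about the gap between two particular groups far more than about other gaps. They may also tolerate small gaps and object sharply to large ones. Such judgments are hard to write down, so *metric elicitation* (Hiranandani et al., 2019a,b) infers them from comparisons between classifiers.

Two kinds of group-fair metric are known to be elicitable. Hiranandani et al. (2020) treat weighted absolute differences between group rates. Hiranandani, Mathur, Narasimhan and Koyejo (2022), whose work is our starting point, treat an arbitrary positive semidefinite quadratic form for each pair of groups. With $m$ groups and $k$ classes they use $\tilde O(m^2k^2)$ comparisons, which they consider unimprovable because there are that many unknowns. They name the parametric form as a limitation, and for large problems they recommend making parameters coincide.

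These difficulties appear to conflict. A richer family has more unknowns, and $m$ is already large when groups are intersections of several attributes.

We resolve both at once. A metric is used through its *values*, and we show that all its values can be learned with far fewer comparisons than there are pairs of groups. This holds even when every pair has its own penalty function of unknown shape. We assume no sparsity and no sharing between pairs. In the following table, $\bar p=\max\{2,p\}$.

| Penalty for each pair | Earlier work (all coefficients) | This paper (all values) | Lower bound |
|---|---|---|---|
| Quadratic form | $\tilde O(m^2k^2)$ | $\tilde O(mk^2\min\{m,\epsilon^{-2}\})$ | $\Omega(mk^2\min\{m,\epsilon^{-2}\})$ |
| Unknown convex function of each gap, order $p$ | none | $\tilde O(mk\,\epsilon^{-\bar p})$ | $\Omega(mk\min\{m,\epsilon^{-\bar p}\})$ |
| Unknown convex function of all absolute gaps, order $p$, fixed $k$ | none | $\tilde O(m\,\epsilon^{-\bar p-k-1})$ | $\Omega(m\min\{m,\epsilon^{-\bar p}\})$ |

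We view the fairness term as an energy on a hidden graph whose vertices are the groups, and we sample its edges by importance. The obstacle is that the importance of one pair depends on all the other penalties, and we cannot afford even one query per pair. We show that a rough estimate of the metric organizes the important pairs into polylogarithmically many complete bipartite graphs. Comparisons can measure the total penalty on such a graph, and hence sample from it. The samples then improve the estimate.

Our contributions are as follows.

- We elicit nonparametric fairness metrics, together with the accuracy term and the trade-off, using a number of comparisons nearly linear in $m$.
- We determine, up to logarithmic factors, the cost of learning the values of a fair quadratic metric as a function of $m$, $k$ and $\epsilon$.
- We prove that the bound for separable penalties is already tight for $w|t|^p$ with unknown $w\in\{0,1\}$. For $\epsilon^{-\bar p}\le m$, not knowing the shape therefore costs only logarithmic factors.

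**Paper Organization.** Section 2 gives the setup. Sections 3 and 4 describe the quadratic and nonparametric procedures, and Section 5 states their guarantees. Sections 6 and 7 cover related work and limitations. Proofs are in the appendices.

**Notations.** A pair of groups is written $e=\{u,v\}$. For $x$ indexed by groups, $x_e=x_u-x_v$, with a fixed orientation of each pair. For disjoint $S,T\subseteq[m]$, the *rectangle* $S\times T$ is the set of pairs with one end in each. The standard basis vectors of $\mathbb R^k$ are $\alpha_i$. A *dyadic* number is an integer power of two. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ may depend on $p$.

## 2 Background

### 2.1 Fair Metric Elicitation: Problem Setup

The rate vector $r^g\in[0,1]^k$ of a randomized classifier $h$ on group $g$ has entries $r^g_i=\mathbb P(h=i\mid Y=i,G=g)$. We take $m,k\ge2$ and call $r=(r^1,\dots,r^m)$ a *profile*. The overall rates are $\bar r_i=\sum_g\tau_i^gr_i^g$, where $\tau_i^g=\mathbb P(G=g\mid Y=i)$ is known. Always predicting class $i$ gives the rate vector $\alpha_i$, and uniform guessing gives $o=\mathbf 1/k$.

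As in Hiranandani et al. (2022), each group may have its own classifier, and a neighborhood of $o$ is feasible for all groups.

**Assumption 1.** We know a convex set $\mathcal R\subseteq[0,1]^k$ of rate vectors that are feasible for every group. It contains $\alpha_1,\dots,\alpha_k$ and $o+[-\rho,\rho]^k$ for some $\rho>0$.

All our queries lie in $\mathcal R^m$.

**Definition 1 (Fair metric).** The oracle's cost is
$$\phi(r)=\langle a,\mathbf 1-\bar r\rangle+V(r),\qquad V(r)=\sum_{u<v}\Psi_{uv}(r^u-r^v).$$
Here $a$ is an unknown probability vector. Each $\Psi_e:\mathbb R^k\to\mathbb R_+$ is an unknown even convex function with $\Psi_e(0)=0$. The $\ell_\infty$-Lipschitz constants of the $\Psi_e$ on $[-1,1]^k$ sum to at most a known $L\ge1$.

Rescaling a metric does not change its comparisons. Thus any trade-off that gives accuracy positive weight can be absorbed into $V$.

**Definition 2 (Oracle).** Given two feasible profiles, the oracle names the one of lower cost. Its answer may be arbitrary when the costs differ by at most $\epsilon_\Omega$.

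**Definition 3 (Accurate metric).** A metric $\hat\phi$ is *$(\epsilon,\eta)$-accurate* if
$$|\hat\phi(r)-\phi(r)|\le\epsilon V(r)+\eta\qquad\text{for all } r\in[0,1]^{mk}.$$

Since $0\le V\le\phi$, a minimizer of $\hat\phi$ over *any* set of profiles has true cost at most $((1+\epsilon)\mathrm{OPT}+2\eta)/(1-\epsilon)$. The permitted error is smallest for nearly fair classifiers.

Let $\beta$ be the allowed failure probability, take $\epsilon,\eta,\beta\in(0,1/2]$, and put
$$\nu=\frac{mkL}{\epsilon\eta\rho\beta}.$$
The notation $\tilde O$ hides a factor $(\log\nu)^{O(1)}$. A quantity is *negligible* if it is at most $\nu^{-C}$, where the constant $C$ can be taken as large as needed given the constants fixed before it. *With high probability* means except with negligible probability.

### 2.2 Families of Penalties

**Definition 4.** A penalty $\Psi$ has *order* $p\ge1$ if $\Psi(\lambda z)\le\lambda^p\Psi(z)$ for all $z$ and all $\lambda\ge1$. It is

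- *quadratic* if $\Psi(z)=z^\top Bz$ with $B\succeq0$;
- *separable* if $\Psi(z)=\sum_i\Psi(z_i\alpha_i)$;
- *monotone* if it is a nondecreasing function of $(|z_1|,\dots,|z_k|)$.

**Example 1.** Quadratic penalties give the fair metrics of Hiranandani et al. (2022). Weighted absolute gaps are separable of order 1. Squared, Huber and log-cosh penalties are separable of order 2. A polynomial in $|z_i|$ of degree $p$, with nonnegative coefficients and no constant term, has order $p$. The equalized-odds difference $\max_i|z_i|$ is monotone of order 1. Different pairs may use different shapes, and the learner knows only an upper bound on the order.

### 2.3 Measuring Small Differences

Raising every rate of every group by $t$ leaves $V$ unchanged and lowers $\phi$ by exactly $t$. Small changes in cost can be measured against this scale.

**Lemma 1.** *Suppose $\epsilon_\Omega$ is negligible. Then $\tilde O(k)$ comparisons determine $a$ up to negligible error. After that, for any rectangle $S\times T$, each of the following can be measured to negligible error with $\tilde O(1)$ comparisons:*

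*(i) $\sum_{e\in S\times T}[\Psi_e(z+h)-\Psi_e(z)]$, whenever $0<\zeta\le1/2$, $z\in(1-\zeta)(\mathcal R-\mathcal R)$ and $\|h\|_\infty\le\zeta\rho/(3L)$;*

*(ii) $\sum_{u\in S,v\in T}x_u^\top B^{uv}y_v$, if $\Psi_{uv}(z)=z^\top B^{uv}z$ and the vectors $x_u,y_v$ have norm $\nu^{O(1)}$.*

We call one use of this lemma a *measurement*. It remains to learn $V$ from few measurements.

## 3 Eliciting Quadratic Fairness Metrics

Put $B_e=B^{uv}/(4L)+\omega I$, with $\omega>0$ negligible. Let $D_e:\mathbb R^{mk}\to\mathbb R^k$ be the map $x\mapsto x_e$, and set
$$M=\sum_eD_e^\top B_eD_e,\qquad M_\gamma=M+\gamma I .$$
Then $\|M\|\le1$, and $V(r)=4L\,r^\top Mr$ up to negligible error. We halve $\gamma$ repeatedly, maintaining a known matrix $\tilde M$ with
$$M_\gamma/4\preceq\tilde M\preceq4M_\gamma. \tag{1}$$

### 3.1 Choosing Pairs

Draw $n=O(\log\nu)$ independent vectors $z^j\sim\mathcal N(0,\tilde M^{-1})$ and define
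$$q(e)=\frac1n\sum_{j=1}^n(z_e^j)^\top B_ez^j_e,\qquad Z=\sum_eq(e). \tag{2}$$
The sum of $q$ over a rectangle takes $(2k+1)n$ measurements. To see this, expand the quadratic form and write $z_u^\top B_ez_u=\sum_i(z_{u,i}z_u)^\top B_e\alpha_i$.

We first measure the rectangles $\{u\}\times\{v:v>u\}$. To sample from $q/Z$, choose one of them in proportion to its mass and bisect it repeatedly in the same way. Each sample costs $\tilde O(k)$ measurements.

### 3.2 Estimating a Chosen Block

Reading $B_e$ in full would cost $k^2$ measurements and lose a factor $k$. We use a random low-rank estimate instead. Set
$$R_e=D_e\tilde M^{-1}D_e^\top,\qquad H_e=R_e^{1/2}B_eR_e^{1/2}.$$
Draw a $k\times k$ standard Gaussian matrix $\Gamma$. For $0\le j\le\lceil\log_2k\rceil$, let $Q_j$ be an orthonormal basis for the span of its first $\min\{2^j,k\}$ columns. Define the Nyström approximations
$$H_e^{(j)}=H_eQ_j(Q_j^\top H_eQ_j)^{-1}Q_j^\top H_e,\qquad H_e^{(-1)}=0 .$$
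Choose $j$ with probability $\pi_j\propto2^{-j}$ and return
$$\hat B_e=\pi_j^{-1}R_e^{-1/2}\big(H_e^{(j)}-H_e^{(j-1)}\big)R_e^{-1/2}. \tag{3}$$
A product of $B_e$ with a vector takes $k$ measurements. Hence (3) takes at most $k2^j$, which is $O(k\log k)$ in expectation.

> **Algorithm 1: Quadratic penalties**
> 1. Set $\tilde M\leftarrow I$ and $N=\tilde O(mk/\epsilon^2)$.
> 2. For $\gamma=1,\frac12,\frac14,\dots$, down to a negligible value:
>    - Draw $z^1,\dots,z^n$ and $\Gamma$.
>    - Sample $N$ pairs independently from $q/Z$, each with its own estimate (3).
>    - Set $\hat M\leftarrow\frac ZN\sum_{\text{samples}}D_e^\top\hat B_eD_e/q(e)$ and $\tilde M\leftarrow\hat M+\gamma I$.
> 3. Output $\hat V(r)=4L\,r^\top\hat Mr$.

## 4 Eliciting Penalties of Unknown Shape

### 4.1 Reduction to One Rate

Suppose the penalties are separable of order $p$. We treat each class $i$ in turn. Appendix A shows that the functions $t\mapsto\Psi_e(t\alpha_i)/(2L)$ are negligibly close on $[0,1]$ to functions $\psi_e:\mathbb R_+\to\mathbb R_+$ with three properties. Here $\delta$ is negligible and dyadic, and $\mathcal G=\{0,\delta,\dots,1-\delta\}$.

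- **(P1)** $\psi_e(t)=\sum_{s\in\mathcal G}\mu_e(s)(t-s)_+$, where the masses $\mu_e(s)\ge0$ sum over all $e$ and $s$ to at most 1.
- **(P2)** $\psi_e(\lambda t)\lesssim\lambda^p\psi_e(t)$ for all $t\ge0$ and $\lambda\ge1$.
- **(P3)** For every rectangle and interval $I$, $O(1)$ measurements give $\sum_{e\in S\times T}\mu_e(I)$ with negligible *relative* error.

We wish to learn $F(x)=\sum_e\psi_e(|x_e|)$ on $\mathcal X=\{x\in\mathbb R^m:\max_e|x_e|\le1\}$. For dyadic $\gamma\le1$, let
$$U(x)=U_\gamma(x)=F(x)+\gamma\sum_e|x_e|.$$
Again we halve $\gamma$ repeatedly, maintaining a known convex piecewise linear function $\tilde U$ with
$$U/4\le\tilde U\le4U\quad\text{on }\mathcal X. \tag{4}$$

### 4.2 Choosing Pairs

The *capacity* of a pair is the least total cost of opening a given gap across it:
$$\operatorname{cap}_e(t)=\min\{U(x):x\in\mathbb R^m,\ |x_e|\ge t\}.$$
A pair is important if its own penalty can be a large share of this cost. We say that $q$ *dominates* if
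$$\psi_e(t)\le q(e)\operatorname{cap}_e(t)\qquad\text{for all $e$ and all }0<t\le2 .$$
We need a dominating $q$ that can be sampled without inspecting the pairs one by one. For $\Lambda>0$, define the pseudometric
$$d_\Lambda(u,v)=\max\{|x_u-x_v|:x\in\mathcal X,\ \tilde U(x)\le4\Lambda\}.$$
It is computed by linear programming, without queries. Pairs of small capacity are far apart in $d_\Lambda$, and far pairs can be covered by few rectangles. Throughout, $\ell=2\lceil\log_2m\rceil+2$.

**Lemma 2.** *Given a pseudometric $d$ on $[m]$ and $t>0$, one can efficiently find $O(\ell^2)$ rectangles that cover every pair with $d\ge t$ and contain only pairs with $d>t/(4\ell)$.*

Let $\mathcal C_{t,\Lambda}$ be this family for $d_\Lambda$. With $C$ a large constant, set
$$q(e)=C\sum_{t,\Lambda}\ \sum_{S\times T\in\mathcal C_{t,\Lambda}}\mathbf 1[e\in S\times T]\,\frac{t\,\mu_e([0,t))}{\Lambda}, \tag{5}$$
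where $t\in[\delta,1]$ and $\Lambda\in[\gamma\delta,2(m+1)]$ range over dyadic numbers.

There are $\tilde O(1)$ summands, and (P3) gives the total of each. We sample a pair by choosing a summand and bisecting its rectangle. Drawing $e$ and evaluating $q(e)$ take $\tilde O(1)$ measurements.

**Proposition 1.** *Under (4), the function $q$ dominates and $Z=\sum_eq(e)=\tilde O(m)$.*

### 4.3 Estimating a Chosen Penalty

We never learn an individual $\psi_e$ accurately. Split $\mathcal G$ into the blocks $\{0\}$ and $\mathcal G\cap[t,2t)$ for dyadic $t\in[\delta,1/2]$. In each block $I$ of positive mass, use bisection to draw one knot $s_I$ in proportion to $\mu_e$. Put
$$\hat\psi_e(t)=\sum_I\mu_e(I)(t-s_I)_+ . \tag{6}$$
This takes $\tilde O(1)$ measurements and is unbiased. Each knot moves by at most a factor of two, so every outcome satisfies
$$2\psi_e(t/2)\le\hat\psi_e(t)\le\psi_e(2t)/2. \tag{7}$$

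> **Algorithm 2: Penalties of unknown shape, one rate**
> 1. Set $\tilde U(x)\leftarrow\sum_e|x_e|$ and $N=\tilde O(m/\epsilon^{\bar p})$.
> 2. For $\gamma=1,\frac12,\frac14,\dots$, down to a negligible value:
>    - Construct $q$ from $\tilde U$ by (5).
>    - Sample $N$ pairs independently from $q/Z$, each with its own estimate (6).
>    - Set $\hat F(x)\leftarrow\frac ZN\sum_{\text{samples}}\hat\psi_e(|x_e|)/q(e)$ and $\tilde U(x)\leftarrow\hat F(x)+\gamma\sum_e|x_e|$.
> 3. Output $\hat F$.

For monotone penalties, we run Algorithm 2 on the restriction to each coordinate axis and add the resulting functions $q$. We then sample pairs from this sum and tabulate only their penalties (Appendix D).

## 5 Guarantees

**Theorem 1.** *Fix $p\ge1$ and suppose Assumption 1 holds. There is a constant $C$ such that, if $\epsilon_\Omega\le\nu^{-C}$, an $(\epsilon,\eta)$-accurate metric can be elicited with probability at least $1-\beta$ from*

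*(a) $\tilde O(mk^2\min\{m,\epsilon^{-2}\})$ comparisons, for quadratic penalties;*

*(b) $\tilde O(mk/\epsilon^{\bar p})$ comparisons, for separable penalties of order $p$;*

*(c) $\tilde O(m/\epsilon^{\bar p+k+1})$ comparisons, for monotone penalties of order $p$.*

*In (a) and (b), the running time is polynomial in $m$, $k$, $1/\epsilon$ and $\log\nu$. In (c), constants may also depend on $k$ and $\rho$, and accuracy holds for the profiles whose gaps $r^u-r^v$ all lie in $\mathcal R-\mathcal R$.*

The gaps in (c) are exactly those that queries in $\mathcal R^m$ can show to the oracle. In (a) and (b), accuracy extends to profiles that are infeasible on the current data.

The main step for (b) and (c) is to show that one sample is accurate at all profiles simultaneously. A union bound over an $m$-dimensional grid would lose a factor $m$ and bring us back to $m^2$. Lemma 4 in Appendix C removes that factor. It shows that profiles of low cost can create only few distinct patterns of gaps on pairs of high capacity.

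**Theorem 2 (Lower Bound).** *Fix $p\ge1$. There is $c_0>0$ such that the following holds for $\epsilon,\eta\le c_0$ and $L\ge(p+4)m^2k$, even if the oracle is noiseless and all profiles are feasible. Any procedure that returns an $(\epsilon,\eta)$-accurate metric with probability $2/3$ needs, in the worst case,*

*(a) $\Omega(mk^2\min\{m,\epsilon^{-2}\})$ comparisons for quadratic penalties;*

*(b) $\Omega(mk\min\{m,\epsilon^{-\bar p}\})$ comparisons for the penalties $\Psi_e(z)=\sum_iw_{e,i}|z_i|^p$ with $w_{e,i}\in\{0,1\}$.*

Theorem 1 is consistent with counting arguments for recovering coefficients, since very different coefficient arrays can define nearly the same metric. For quadratic penalties, Theorem 2 shows that order $m^2k^2$ comparisons become necessary at $\epsilon\approx m^{-1/2}$.

A penalty that ignores all gaps below a tolerance has no finite order. Such penalties can still be learned quickly, but in a weaker sense.

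**Corollary 1.** *For arbitrary separable convex penalties, $\tilde O(mk/\epsilon^2)$ comparisons suffice, under the conditions of Theorem 1, to achieve*
$$|\hat\phi(r)-\phi(r)|\le\epsilon\sum_{u<v}\sum_iL_{uv,i}|r_i^u-r_i^v|+\eta\quad\text{for all }r,$$
*where $L_{e,i}$ is the Lipschitz constant of $t\mapsto\Psi_e(t\alpha_i)$ on $[0,1]$. In contrast, $(\frac12,\frac1{10})$-accuracy for this family requires $\Omega(m^2k)$ comparisons when $L\ge m^2k$.*

## 6 Related Work

Hiranandani et al. (2019a,b) introduced metric elicitation for linear and linear-fractional metrics. Hiranandani et al. (2020, 2022) gave the fair versions, and we follow them in splitting the groups into two sets that each share one rate vector. Other work elicits linear utilities (Ge et al., 2024) or a univariate nonlinear utility (Wei et al., 2026). We know of no earlier guarantee for nonparametric group-fair metrics, and none that is subquadratic in the number of groups.

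Graph sparsification approximates a *known* sum by a few of its terms. It has been developed for cuts (Benczúr and Karger, 1996), Laplacians (Spielman and Srivastava, 2011), positive semidefinite matrices (de Carli Silva et al., 2016), and scalar losses of at most quadratic growth (Jambulapati et al., 2024). Adil et al. (2021) use spanners for coarser approximations of higher powers. These constructions read every term.

Two results with query access are closest to ours. Rubinstein et al. (2018) build cut sparsifiers from cut queries, sampling edges by bisection as we do. Jambulapati et al. (2023) approximate a nonnegative combination of known positive semidefinite matrices from matrix-vector products. For a scalar Laplacian, this gives nearly linearly many value queries with a polynomial dependence on $1/\epsilon$. Both concern terms of known shape.

We borrow several techniques. Halving a regularizer follows Li et al. (2013) and Kapralov et al. (2014). Formula (2) adapts the resistance estimate of Spielman and Srivastava (2011), and (3) uses randomized telescoping (Rhee and Glynn, 2015). Domination is a sensitivity bound in the sense of Langberg and Schulman (2010). Lemma 2 uses ball carving (Linial and Saks, 1993), and Lemma 3 uses spanner peeling (Koutis, 2014). Our chaining follows the pattern of Bourgain et al. (1989). The $\epsilon^{-2}$ lower bounds are modeled on those for graph sketches (Andoni et al., 2016).

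## 7 Discussion

For pairwise convex penalties of bounded order in the families above, the cost of elicitation scales with the number of groups. The practitioner need not commit in advance to a shape, or decide which groups share parameters.

**Limitations.** The bounds are asymptotic, their logarithmic factors are large, and we report no experiments. The oracle's noise threshold must be inverse-polynomially small. Independent answer flips at a fixed rate below $1/2$ can be removed by repetition, but our bounds do not cover an oracle that is unreliable on moderately small differences. The accuracy term is linear and has positive weight. Finally, the elicited terms approximate the metric collectively, and should not be read as the oracle's opinion of any single pair.

**Future Work.** The optimal power of $1/\epsilon$ in Theorem 1(c) remains open. So does relative accuracy for convex penalties of bounded order that are neither monotone nor quadratic.

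## Appendix A: Measurements

**Proof of Lemma 1.** Suppose every $r^g$ lies in $(1-\zeta)\mathcal R+\zeta o$. Then every profile within $\ell_\infty$-distance $\zeta\rho$ of $r$ is feasible, and $\phi(r-t\mathbf 1)=\phi(r)+t$.

Let $r'$ be feasible with $|\phi(r')-\phi(r)|\le\zeta\rho$. Bisect over $t\in[-\zeta\rho,\zeta\rho]$, comparing $r'$ with $r-t\mathbf 1$. The true difference always stays within $\epsilon_\Omega$ of the current interval, so $O(\log\nu)$ comparisons determine it to negligible error. Since $\phi$ is $3L$-Lipschitz, this applies whenever $\|r'-r\|_\infty\le\zeta\rho/(3L)$.

Starting from $(o,\dots,o)$, raise rate $i$ of every group by $\rho/(6L)$. The cost changes by $-a_i\rho/(6L)$, which gives $a_i$. From now on we can subtract the linear term and measure $V(r')-V(r)$.

For (i), write $z=(1-\zeta)(s-s')$ with $s,s'\in\mathcal R$. Give the groups in $S$ the rate vector $(1-\zeta)s+\zeta o$, and give the others $(1-\zeta)s'+\zeta o$. Then add $h$ to the groups in $S$. By evenness, $V$ changes by
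$$c(S)=\sum_{e\in S\times([m]\setminus S)}[\Psi_e(z+h)-\Psi_e(z)].$$
The required sum is $(c(S)+c(T)-c(S\cup T))/2$.

For (ii), $V((o,\dots,o)+tx)=t^2V(x)$, so a small $t$ lets us measure $V(x)$. If $x$ is supported on $S$ and $y$ on $T$, the required sum is $(V(x)+V(y)-V(x+y))/2$. ∎

**Construction of the functions $\psi_e$.** Choose negligible $\zeta$, $\delta$ and $\omega$, in that order. Put $f_e(t)=\Psi_e((1-\zeta)t\alpha_i)$. Let $\bar f_e$ interpolate $f_e$ linearly between the points $0,\delta,\dots,1$, and continue it with its last slope beyond 1. Define
$$\psi_e(t)=\frac{\bar f_e(t)}{2L}+\omega\Big(\frac t\delta+\sum_{s\in\mathcal G}(t-s)_+\Big). \tag{8}$$
The second term has slope between $\omega/\delta$ and $2\omega/\delta$. The claimed approximation and (P1) follow from convexity and the bound $L$.

For (P2), the second term of (8) is within a factor two of a linear function, so it suffices to treat $\bar f_e$. Let $0<t\le t'\le1$. If $t'\le\delta$, then $\bar f_e$ is linear on $[0,t']$. Otherwise,
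$$\bar f_e(t')\le f_e(2t')\le(2t'/t)^pf_e(t)\le(2t'/t)^p\bar f_e(t).$$
The order condition bounds the left derivative of $f_e$ at 1 by $pf_e(1)$. Hence $t\bar f_e(1)\le\bar f_e(t)\le pt\bar f_e(1)$ for $t\ge1$, and (P2) holds on all of $\mathbb R_+$.

For (P3), take $j\ne i$ and $t\in\mathcal G$. Apply Lemma 1(i) with $z=(1-\zeta)t(\alpha_i-\alpha_j)$ and $h=(1-\zeta)\delta\alpha_i$. By separability, coordinate $j$ cancels, and we obtain $\sum_{e\in S\times T}[f_e(t+\delta)-f_e(t)]$. This determines $\sum_{e\in S\times T}\mu_e([0,t])$, and subtraction gives any interval. Every mass is at least $\omega$, so negligible additive error is negligible relative error.

## Appendix B: Proof of Theorem 1(a)

Lemma 1(ii) reads all coefficients in $O(m^2k^2)$ measurements. It remains to analyze Algorithm 1. We use two published facts.

- *Range finding* (Halko et al., 2011, Corollary 10.9). Let $A$ be a $k\times k$ matrix, and let $\Gamma'$ be standard Gaussian with $2b$ columns, where $8\le2b\le k$. Let $P$ project onto the range of $A\Gamma'$. Then $\|(I-P)A\|^2\lesssim\|A\|_F^2/b$ with probability at least $1-6e^{-b}$.
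- *Matrix Bernstein* (Tropp, 2012). Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_iX_i\|\lesssim\sqrt{vu}+bu$ with probability at least $1-2de^{-u}$.

Fix a round in which (1) holds, and first suppose that measurements are exact. The variable $q(e)$ is an average of $n$ independent nonnegative Gaussian quadratic forms, each with mean $\operatorname{tr}H_e$. Standard chi-square tail bounds give, with high probability,
$$\tfrac12\operatorname{tr}H_e\le q(e)\le2\operatorname{tr}H_e\quad\text{for all }e.$$
In particular, $Z\le2\operatorname{tr}(M\tilde M^{-1})\le8mk$.

We have $H_e^{(j)}=H_e^{1/2}P_jH_e^{1/2}$, where $P_j$ projects onto the range of $H_e^{1/2}Q_j$. These ranges are nested, so the matrices $H_e^{(j)}$ increase to $H_e$. With high probability, for all $e$ and $j$,
$$\|H_e-H_e^{(j)}\|\lesssim2^{-j}\log\nu\,\operatorname{tr}H_e. \tag{9}$$
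This is immediate when $2^j=O(\log\nu)$ or $2^j\ge k$. In the remaining cases it is the range-finding bound for $A=H_e^{1/2}$.

Condition on these events. The estimate $\hat B_e$ is positive semidefinite, and it has mean $B_e$ by telescoping. For one sample, put
$$Y=\tilde M^{-1/2}D_e^\top\hat B_eD_e\tilde M^{-1/2}/q(e).$$
Since $\pi_j\ge2^{-j-1}$, inequality (9) gives
$$\|Y\|=\|R_e^{1/2}\hat B_eR_e^{1/2}\|/q(e)\lesssim\log\nu.$$
Also, $Z\,\mathbb EY=\tilde M^{-1/2}M\tilde M^{-1/2}\preceq4I$. The centered summands $(Z/N)(Y-\mathbb EY)$ therefore satisfy matrix Bernstein with $b,v\lesssim Z\log\nu/N$.

A suitable $N=O(mk\epsilon^{-2}\log^2\nu)$ makes the deviation at most $\epsilon/8$ with high probability. By (1),
$$-\tfrac\epsilon2M_\gamma\preceq\hat M-M\preceq\tfrac\epsilon2M_\gamma. \tag{10}$$

Now consider measurement errors. With high probability, all vectors used have norm $\nu^{O(1)}$. The values $q(e)$ and the eigenvalues of $R_e$, $H_e$ and $Q_j^\top H_eQ_j$ lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$, because $B_e\succeq\omega I$ and (1) holds. Negligible errors thus change the law of the samples negligibly in total variation, and change the resulting $\hat M$ by at most $\epsilon\gamma/2$ in norm. So (10) holds with $\epsilon$ in place of $\epsilon/2$.

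Invariant (1) holds initially. It passes to the next round because $\epsilon\le1/2$ and $M_{\gamma/2}\preceq M_\gamma\preceq2M_{\gamma/2}$. In the last round $\gamma$ is negligible, which gives Definition 3.

A sample costs $\tilde O(k)$ measurements in expectation and at most $\tilde O(k^2)$ always. By Bernstein's inequality, each of the $O(\log\nu)$ rounds costs $\tilde O(Nk)$ with high probability. We stop if this budget is exceeded. ∎

## Appendix C: Choosing and Sampling Pairs

We use the following standard fact. A multigraph on at most $m$ vertices, with more than twice as many edges as vertices, has a cycle of length at most $\ell$. Loops and parallel edges count as cycles. To prove it, pass to a subgraph of minimum degree three and grow a breadth-first tree.

Clipping $x$ to an interval increases no gap. Thus $\operatorname{cap}_e(t)$ is attained by a vector with entries in an interval of length $t$. It follows that $\operatorname{cap}_e$ is linear on $[0,\delta]$. Moreover,
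$$\gamma t\le\operatorname{cap}_e(t)\le(m+1)t, \tag{11}$$
where the upper bound comes from moving a single group.

### C.1 The sampling distribution

**Proof of Lemma 2.** Put $b=t/(4\ell)$. We cluster the points in passes. At the start of a pass, let $P$ contain all unclustered points. While $P$ is nonempty, choose $w\in P$ and the least $j\ge0$ for which the closed balls satisfy
$$|P\cap\mathrm{Ball}(w,2b(j+1))|\le2\,|P\cap\mathrm{Ball}(w,2bj)|.$$
Make the smaller set a cluster and delete the larger set from $P$.

Necessarily $j\le\log_2m$. The clusters of one pass therefore have diameter at most $t/2$. They are more than $2b$ apart, and they contain at least half of the points that entered the pass. So there are $O(\ell)$ passes.

Number the clusters of each pass with $\ell$ bits. For each pass, bit position and bit value, let $S$ be the union of the matching clusters. If $S$ is nonempty, take the rectangle with $T=\{v:d(v,S)>b\}$. It contains only pairs at distance greater than $b$.

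Suppose $d(u,v)\ge t$. The cluster of $u$ is farther than $b$ from $v$, and at most one cluster of the same pass is within $b$ of $v$. Choose a bit that separates these two clusters, or any bit if there is no second cluster. This gives a rectangle with $u\in S$ and $v\in T$. ∎

**Lemma 3.** *For all $b,\Lambda>0$, we have $\sum_{e:\operatorname{cap}_e(b)\le\Lambda}\psi_e(b)\lesssim m\ell^p\Lambda$.*

**Proof.** Give each pair in the sum the weight $w_e=\psi_e(b)$. Among the edges of positive remaining weight, choose a maximal subgraph $G_j$ with no cycle of length at most $\ell$. Subtract its least remaining weight $\theta_j$ from all its edges, and repeat until no weight remains. Each $G_j$ has at most $2m$ edges, so $\sum_ew_e\le2m\sum_j\theta_j$.

An edge $e$ of the last subgraph had positive weight at every step. By maximality, every $G_j$ joins its endpoints by a path of length at most $\ell$. Choose $x$ with $|x_e|\ge b$ and $U(x)\le\Lambda$. Every $G_j$ then contains an edge $f$ with $|x_f|\ge b/\ell$. By (P2),
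$$\sum_j\theta_j\le\sum_{f:|x_f|\ge b/\ell}w_f\lesssim\ell^p\sum_f\psi_f(|x_f|)\le\ell^p\Lambda.\qquad∎$$

**Proof of Proposition 1.** For dyadic $t\in[\delta,1]$, the mass $\mu_e([0,t))$ is the left derivative of $\psi_e$ at $t$. Convexity and (P2) give
$$\psi_e(t)\le t\mu_e([0,t))\le\psi_e(2t)\lesssim\psi_e(t).$$
By (11), some $\Lambda$ in (5) satisfies $\operatorname{cap}_e(t)\le\Lambda<2\operatorname{cap}_e(t)$. A minimizer lies in $\mathcal X$, so (4) gives $d_\Lambda(e)\ge t$. Hence $\mathcal C_{t,\Lambda}$ covers $e$, and
$$q(e)\ge\frac{C\,\psi_e(t)}{2\operatorname{cap}_e(t)}.$$
For large $C$, domination on $[\delta,2]$ follows from (P2) and monotonicity of capacity. Below $\delta$, both $\psi_e$ and $\operatorname{cap}_e$ are linear.

Conversely, every pair in a rectangle of $\mathcal C_{t,\Lambda}$ has $\operatorname{cap}_e(t/(4\ell))\le16\Lambda$, by (4). By Lemma 3 and (P2), each rectangle contributes $O(m\ell^{2p})$ to $Z$. There are $\tilde O(1)$ rectangles. ∎

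### C.2 Profiles of low cost create few patterns

**Lemma 4.** *Let $q$ dominate, and let $\nu^{-O(1)}\le\Lambda\le E$. The set $K=\{x\in\mathcal X:U(x)\le E\}$ can be partitioned into $\exp(\tilde O(E/\Lambda))$ cells so that any $x,x'$ in one cell satisfy*
$$\psi_e(|x_e-x'_e|)\le\Lambda q(e)\quad\text{for all }e.$$

**Proof.** Let $t_e$ be the largest dyadic $t\le2$ with $\operatorname{cap}_e(t)\le\Lambda$. By domination, it suffices to ensure $|x_e-x'_e|\le t_e$. This is automatic if $t_e=2$.

By (11), $t_e$ takes $O(\log\nu)$ values. We may treat each value separately and take the common refinement of the partitions. So fix $t\le1$ and let $\mathcal F=\{e:t_e=t\}$. Every pair in $\mathcal F$ has $\operatorname{cap}_e(2t)>\Lambda$.

Pairs $e_1,\dots,e_n$ are *$\kappa$-shattered* if there are thresholds $b_i$ such that, for every $\sigma\in\{\pm1\}^n$, some $x\in K$ has $\sigma_i(x_{e_i}-b_i)\ge\kappa$ for all $i$. We use the covering bound of Alon et al. (1997). For an absolute constant $c\in(0,1)$, a class of $[-1,1]$-valued functions on $P$ points that $ct$-shatters at most $n$ points can be partitioned into $\exp(O((n+1)\log^2(2P/t)))$ sets of $\ell_\infty$-diameter at most $t$.

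It therefore suffices to show that if $e_1,\dots,e_n\in\mathcal F$ are $\kappa$-shattered, with $\kappa=ct$, then $n=\tilde O(E/\Lambda)$.

*Step 1: Choose a few witnesses.* The image of $K$ under $x\mapsto(x_{e_i})_i$ is compact, convex and symmetric. Taking half the difference of the witnesses for $\sigma$ and $-\sigma$ shows that its support function is at least $\kappa\|\cdot\|_1$. So it contains $[-\kappa,\kappa]^n$.

There are at most $(2n+1)^\ell$ nonzero vectors $\chi\in\{0,\pm1\}^n$ with at most $\ell$ nonzero entries. A random sign vector is orthogonal to a given one with probability at most $1/2$. Since $n\le m^2$, there exist $J=O(\ell^2)$ sign vectors $\sigma^1,\dots,\sigma^J$ such that no such $\chi$ is orthogonal to all of them. Choose $x^j\in K$ with $x^j_{e_i}=\kappa\sigma^j_i$, and set
$$d(u,v)=\max_{j\le J}|x^j_u-x^j_v|.$$

*Step 2: Many endpoints are far apart.* Put $b=\kappa/(4\ell)$. Let $W$ be a maximal set of endpoints of the $e_i$ with pairwise distances at least $2b$. Move every endpoint to a point of $W$ at distance less than $2b$. This gives a multigraph on $W$ with $n$ edges.

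If $n>2|W|$, it has a cycle of length at most $\ell$. Let $\chi$ be the signed indicator of this cycle. The differences between moved endpoints telescope around it, so for every $j$,
$$\kappa|\langle\chi,\sigma^j\rangle|=\Big|\sum_i\chi_ix^j_{e_i}\Big|<4b\ell=\kappa.$$
The inner products are integers and must all vanish, contradicting Step 1. Hence $|W|\ge n/2$.

*Step 3: Separated endpoints are expensive.* For $w\in W$, define $y^w\in\mathbb R^m$ by $y^w_v=(b-d(w,v))_+$. These vectors have disjoint supports. For each pair $e$, at most two of the gaps $y^w_e$ are nonzero, and each has magnitude at most $\max_j|x^j_e|$. Therefore
$$\sum_{w\in W}U(y^w)\le2\sum_{j\le J}U(x^j)\le2JE.$$
Each $w$ is an endpoint of some $e_i$, whose other endpoint is at distance $\kappa>b$. Thus $|y^w_{e_i}|=b$, and by (P2),
$$\Lambda<\operatorname{cap}_{e_i}(2t)\le U\big((2t/b)\,y^w\big)\lesssim\ell^pU(y^w).$$
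Summing over $w$ gives $n\le2|W|\lesssim\ell^{p+2}E/\Lambda$. ∎

### C.3 Uniform accuracy

**Lemma 5.** *If $\Phi\ge0$ is even and convex, and $\Phi(\lambda z)\lesssim\lambda^p\Phi(z)$ for $\lambda\ge1$, then*
$$|\Phi(z+h)^{1/p}-\Phi(z)^{1/p}|\lesssim\Phi(h)^{1/p}.$$

**Proof.** By evenness it suffices to bound the increase. Convexity and growth give $\Phi(z+h)\lesssim\Phi(z)+\Phi(h)$, which settles the case $\Phi(h)\ge\Phi(z)$. Otherwise, for $0<\theta\le1$,
$$\Phi(z+h)-\Phi(z)\le\theta\,\Phi(z+h/\theta)\lesssim\theta\Phi(z)+\theta^{1-p}\Phi(h).$$
Take $\theta=(\Phi(h)/\Phi(z))^{1/p}$, or let $\theta\to0$ if $\Phi(h)=0$. Then $\Phi(z+h)\le(1+O(\theta))\Phi(z)$, and taking $p$-th roots finishes the proof. ∎

We state the sampling bound for a constant number $k'$ of rates, so that it covers both (b) and (c). For each $i\le k'$, let $(\psi_{e,i})_e$ satisfy (P1) and (P2), with regularized sum $U_i$. For $x=(x^1,\dots,x^{k'})\in\mathcal X^{k'}$, write $U(x)=\sum_iU_i(x^i)$ and $x_e=(x^i_e)_i$.

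**Proposition 2.** *Let $q$ dominate for every $i$, with total $Z\le\nu^{O(1)}$. For each $e$, let $\Phi_e$ be a random function on $\mathbb R^{k'}$ with finitely many outcomes. Suppose every outcome satisfies the hypotheses of Lemma 5 and*
$$\Phi_e(z)\lesssim\sum_i\psi_{e,i}(|z_i|)\quad\text{for }\|z\|_\infty\le2,$$
*with uniform constants. Draw $N\ge Z\epsilon^{-\bar p}(\log\nu)^{O(1)}$ independent samples $(e,\Phi_e)$ with $e\sim q/Z$. Then, for any fixed negligible $\xi$, with high probability,*
$$\Big|\frac ZN\sum_{\text{samples}}\frac{\Phi_e(x_e)}{q(e)}-\sum_e\mathbb E\,\Phi_e(x_e)\Big|\le\epsilon\max\{U(x),\xi\}\quad\text{for all }x\in\mathcal X^{k'}.$$

**Proof.** It suffices to bound the error by $\epsilon E/2$ on $K=\{U\le E\}$, for each of $O(\log\nu)$ dyadic values $E\ge\xi$. Fix $E$. For one sample and a large constant $C$, put
$$y(x)=\Big(\frac{\Phi_e(x_e)}{CE\,q(e)}\Big)^{1/p}.$$
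On $K$, domination gives $0\le y(x)\le1$. The upper bound on $\Phi_e$ also gives $Z\,\mathbb E\,y(x)^p\le1$.

For $\nu^{-O(1)}\le\theta\le1$, apply Lemma 4 to each rate with $\Lambda=\theta^pE$, and then apply Lemma 5. This partitions $K$ into $\exp(\tilde O(\theta^{-p}))$ cells, on each of which every outcome of $y$ varies by at most $\theta$.

Write $y^p=\sum_tg_t(y)$ over dyadic $t\le1$, where
$$g_t(y)=\min\{y,t\}^p-\min\{y,t/2\}^p.$$
The terms with $t\le t_0$ sum to at most $t_0^p$. For negligible $t_0$, they contribute negligibly to both the empirical sum and its mean. There remain $O(\log\nu)$ values of $t$, and we fix one.

The function $g_t$ vanishes on $[0,t/2]$, is at most $t^p$, and is $pt^{p-1}$-Lipschitz. By Markov's inequality,
$$\mathbb P(y(x)>t/4)\lesssim t^{-p}/Z. \tag{12}$$
Let $\theta_j=2^{-j}$ for $0\le j\le J$, where $J\ge2$ is chosen below. Let $x^{(j)}$ be a fixed representative of the cell of $x$ at scale $\theta_jt$. Define
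$$W_0=g_t(y(x^{(0)})),\qquad W_j=g_t(y(x^{(j)}))-g_t(y(x^{(j-1)})).$$
The remainder $g_t(y(x))-\sum_{j\le J}W_j$ has magnitude at most
$$W_*=p\,\theta_Jt^p\,\mathbf 1[y(x^{(J)})>t/4],$$
and $Z\,\mathbb EW_*\lesssim\theta_J$ by (12).

We have $|W_j|\lesssim\theta_jt^p$, and (12) shows that $W_j\ne0$ with probability $O(t^{-p}/Z)$. Put $A=N/Z$. The $N$ copies of $W_j/A$ are bounded by $O(\theta_jt^p/A)$ and have total variance $O(\theta_j^2t^p/A)$. As $x$ varies, there are only $\exp(\tilde O((\theta_jt)^{-p}))$ different variables $W_j$.

Bernstein's inequality and a union bound show that, with high probability, all their empirical sums deviate from their means by at most
$$\tilde O\Big(\sqrt{\theta_j^{2-p}/A}+\theta_j^{1-p}/A\Big).$$
The same bound holds for $W_*$ with $j=J$. If $A\ge\theta_J^{-\bar p}$, each of these bounds is $\tilde O(\theta_J)$.

Summing over $j$ and $t$ gives total error $\tilde O(\theta_J)E$. Choosing $\theta_J=\epsilon/(\log\nu)^{O(1)}$ completes the proof. ∎

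## Appendix D: Proof of Theorem 1(b) and (c)

**Separable penalties.** By (P1), $F(x)\le\max_e|x_e|$, so (4) holds in the first round. Suppose it holds in a given round. By Proposition 1, $q$ dominates and $Z=\tilde O(m)$. By (7) and (P2), the functions $\Phi_e=\hat\psi_e(|\cdot|)$ satisfy the hypotheses of Proposition 2.

Apply that proposition with $\xi=\gamma\delta$ and accuracy $\epsilon/2$. If $\max_e|x_e|\ge\delta$, then $U(x)\ge\xi$, so
$$|\hat F(x)-F(x)|\le\tfrac\epsilon2U_\gamma(x). \tag{13}$$
All three functions are positively homogeneous on $\{\max_e|x_e|\le\delta\}$. Hence (13) holds on all of $\mathcal X$.

By (P3), every mass used in the round has negligible relative error. This changes the law of the samples negligibly in total variation. It also changes each nonnegative coefficient of $\hat F$ by a negligible relative amount. The computed $\hat F$ therefore satisfies (13) with $\epsilon$ in place of $\epsilon/2$.

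Since $U_{\gamma/2}\le U_\gamma\le2U_{\gamma/2}$, invariant (4) passes to the next round. In the last round, $U_\gamma-F\le\gamma m^2$ is negligible. There are $O(\log\nu)$ rounds, each costing $\tilde O(m/\epsilon^{\bar p})$ comparisons. Multiplying by $2L$, summing over the $k$ classes and adding the estimated linear term proves (b). ∎

**Monotone penalties.** Here $k$ and $\rho$ are constants, and we may take $\epsilon$ to be dyadic. Put $f_{e,i}(t)=\Psi_e(\rho t\alpha_i/2)$. For $t\in[0,1]$, its increments can be measured by Lemma 1(i) with $\zeta=1/2$. Construction (8) therefore yields functions $\psi_{e,i}$ satisfying (P1)–(P3).

Run Algorithm 2 for each $i$ with accuracy $1/2$, and let $q$ be the sum of the functions (5) from the last rounds. It dominates for every $i$, has total $\tilde O(m)$, and can be sampled with $\tilde O(1)$ measurements.

For $\|z\|_\infty\le2$, convexity and the order condition give
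$$\Psi_e(z)\le\frac1k\sum_i\Psi_e(kz_i\alpha_i)\lesssim\sum_if_{e,i}(|z_i|/2)\lesssim L\sum_i\psi_{e,i}(|z_i|).$$
Monotonicity gives $f_{e,i}(|z_i|)\le\Psi_e(z)$, so $L\,U(r)\lesssim V(r)$ up to a negligible term. Apply Proposition 2 with $\Phi_e=\Psi_e/L$. We obtain $\tilde O(m/\epsilon^{\bar p})$ weighted pairs whose penalties sum to $(1\pm O(\epsilon))V$, up to negligible error. The weights are at most $\nu^{O(1)}$, since domination and (11) give $q(e)\ge\omega/(m+1)$.

It remains to learn each sampled $\Psi_e$ on $\mathcal R-\mathcal R$, within a factor $1\pm O(\epsilon)$ and a negligible additive error. Choose new negligible $\zeta$ and $\delta$, in that order. Partition the values of each $|z_i|$ into $[0,\zeta]$ and intervals with endpoint ratio at most $1+\epsilon$. This gives $\tilde O(\epsilon^{-k})$ cells. By monotonicity and the order condition, $\Psi_e$ varies on a cell by at most a factor $(1+\epsilon)^p$ plus $O(L\zeta)$.

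In each cell that meets $\mathcal R-\mathcal R$, choose a point $z$ of that set and let $g(t)=\Psi_e((1-\zeta)tz)$. Using Lemma 1(i) at $t=0,\epsilon,\dots,1-\epsilon$, measure
$$\hat g=\epsilon\sum_t\frac{g(t+\delta)-g(t)}\delta .$$
Convexity gives $g(1-\epsilon)\le\hat g\le g(1)$. By the order condition, $\hat g=(1\pm O(\epsilon))\Psi_e(z)$. We use this value throughout the cell.

Each sampled pair thus costs $\tilde O(\epsilon^{-k-1})$ measurements. Rescaling $\epsilon$ by a constant proves (c). ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Fix $a$. No output is accurate for both $V$ and $V'$ if some profile satisfies
$$|V(r)-V'(r)|>\epsilon\,(V(r)+V'(r))+2\eta. \tag{14}$$
Suppose every two members of a family $\mathcal V$ are separated in this way. Some fixing of the procedure's randomness succeeds on two thirds of $\mathcal V$. With $n$ comparisons it has at most $2^n$ outputs, so $n\ge\log_2(2|\mathcal V|/3)$.

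Let $D=\min\{\lfloor m/2\rfloor,\lfloor c\,\epsilon^{-\bar p}\rfloor\}$ for a small constant $c$, with $\bar p=2$ in part (a). For small $c_0$ we have $D\ge1$. Form $\lfloor m/(2D)\rfloor$ disjoint blocks, each with $D$ left groups and $D$ right groups. Only the $\Theta(mD)$ left-right pairs within blocks carry penalties. Both constructions below respect the stated bound $L$.

*Part (a).* Take $B^{uv}=I+\Sigma^{uv}/(C\sqrt k)$, where $\Sigma^{uv}$ is a symmetric sign matrix of norm at most $C\sqrt k$. Then $0\preceq B^{uv}\preceq2I$. A random symmetric sign matrix has expected norm $O(\sqrt k)$, so at least half of them qualify when $C$ is large.

There are $n_0=\Theta(mDk^2)$ free signs, at least three per matrix, and hence at least $2^{2n_0/3}$ choices. A Hamming ball of radius $n_0/10$ contains at most $2^{0.47n_0}$ points. Greedy selection gives $2^{\Omega(n_0)}$ choices that differ pairwise in a tenth of their signs.

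For any two of them, in some block the $Dk\times Dk$ matrix $\Delta=(B^{uv}-B'^{uv})_{u,v}$ has Frobenius norm $\Omega(D\sqrt k)$. Its operator norm is therefore $\Omega(\sqrt D)$. Let $y,z$ be its top unit singular vectors. Let $r_\pm$ equal $\frac12\mathbf 1+\frac12(y,\pm z)$ on this block and $\frac12\mathbf 1$ elsewhere. Then
$$(V-V')(r_-)-(V-V')(r_+)=y^\top\Delta z=\Omega(\sqrt D),$$
while $V$ and $V'$ are at most $2D$ at both profiles. Since $\epsilon\le\sqrt{c/D}$, (14) holds at one of them.

*Part (b).* Choose the array $w$ from a binary code of relative distance $1/4$ and size $2^{\Omega(mkD)}$, which exists by the Gilbert–Varshamov bound. For two codewords, some block and class give a $D\times D$ matrix $\Delta=w-w'$ with at least $D^2/4$ nonzero entries. We use profiles that vanish outside this block and class. Write $\Delta(S,T)$ for the sum of $\Delta$ over a rectangle, and similarly for $w$.

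Suppose $p\le2$. If row $u$ has $n_u$ nonzero entries, Khintchine's inequality gives
$$\mathbb E_\sigma\sum_u\Big|\sum_v\Delta_{uv}\sigma_v\Big|\gtrsim\sum_u\sqrt{n_u}\ge D^{3/2}/4.$$
Splitting rows and columns by sign yields $S,T$ with $|\Delta(S,T)|\gtrsim D^{3/2}$. Now
$$2w(S,T)=V(\mathbf 1_S)+V(\mathbf 1_T)-V(\mathbf 1_{S\cup T}).$$
At one of these three profiles, $|V-V'|\gtrsim D^{3/2}$, while $V,V'\le D^2$. This gives (14).

Suppose $p>2$. Some row $u$ and set $T$ satisfy $|\Delta(\{u\},T)|\ge D/8$. With $\theta=D^{-1/p}$,
$$V(\mathbf 1_u)+V(\theta\mathbf 1_T)-V(\mathbf 1_u+\theta\mathbf 1_T)=w(\{u\},T)\,\big(1+\theta^p-(1-\theta)^p\big).$$
The last factor is at least $\theta$. At one of the three profiles, $|V-V'|\ge\theta D/24$, while $V,V'\le D+D^2\theta^p=2D$. Since $\epsilon\le c^{1/p}\theta$, (14) follows. ∎

**Proof of Corollary 1.** Construction (8) gives (P1) and (P3) without any order condition. Let $w_e=\mu_e(\mathcal G)$. The functions $(\psi_e(t)+w_et)/2$ and $w_et$ both lie between $w_et/2$ and $w_et$. They therefore satisfy (P2) with $p=1$, and they inherit (P1) and (P3).

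Run Algorithm 2 on both systems, and subtract the second output from twice the first. The error is at most $3\epsilon\sum_ew_e|x_e|$ plus a negligible term. Also, $2Lw_e\le L_{e,i}$ up to a negligible term. Summing over classes and rescaling $\epsilon$ proves the upper bound.

For the lower bound, take $\Psi_e(z)=\sum_iw_{e,i}(|z_i|-\frac12)_+$ with $w_{e,i}\in\{0,1\}$. The profile with $r^u_i=0$, $r^v_i=1$ and all other rates $\frac12$ has $V=w_{uv,i}/2$. Thus any two of the $2^{k\binom m2}$ arrays satisfy (14) with $\epsilon=\frac12$ and $\eta=\frac1{10}$. ∎
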